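# Bias in Relapse: How Many Groups Can a Wide Network Treat Alike?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier trained on several groups with different labelling rules generically ends with a permanent bias. When the groups differ in variance, however, the norm of an input reveals its group, so a nonlinear network could serve them all. We ask how many groups a network actually treats alike after a given amount of online stochastic gradient descent (SGD).

We answer this question for centred Gaussian teacher mixtures in dimension $d\to\infty$ and wide networks in the kernel regime. Between training times $d^k$ and $d^{k+1}$, the answer is an integer $m^*(k)$ determined by the architecture. We compute it for error-function and ReLU networks of every depth, and classify its behaviour for Lipschitz activations with one hidden layer. It is not monotone in $k$, so bias can vanish and later return. For deep ReLU networks it is $1,2,1,2,\dots$ at every depth, and the bias between two groups returns infinitely often. For error-function networks with $L$ hidden layers, $m^*(2i+1)=\binom{i+L-1}{i}$. A relapse can take a minority from perfect accuracy to nearly chance, even when both groups share one labelling rule.

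## 1 Introduction

The disparity between groups changes while a classifier is trained. Jain, Nobahari, Baratin and Sarao Mannelli [1] made this precise for a linear student in the teacher-mixture model, where each group is a Gaussian cluster with its own linear labelling rule. For two centred groups with similar teachers, the group with larger variance $\Delta$ is learnt first. At small learning rate, the final preference goes to the group with larger $\rho\sqrt\Delta$, where $\rho$ is its share of the data.

This final phase reflects a limitation of the linear student. In high dimension, $\|x\|^2/d$ concentrates at the variance of the group that produced $x$. The heterogeneity that drives the transient bias therefore also identifies the groups. This suggests a question: *how many groups can a nonlinear student treat alike at a given training time, and does this number grow with training?*

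Our key contributions are:

- **Group capacity.** We find the limiting SGD predictor at every polynomial timescale, for any number $m$ of groups. Between times $d^k$ and $d^{k+1}$ there is a sharp threshold $m^*(k)$. For almost all parameters, the groups are treated identically if $m\le m^*(k)$, and their losses are not all equal otherwise.
- **Activation and depth.** With one hidden layer, Lipschitz activations fall into three classes. In each class, the bias between two groups disappears after time $d^2$ and later returns. Depth does not repair ReLU networks. An error-function network is fair on every plateau after the first exactly when it has at least one hidden layer per group.
- **Severity and mitigation.** We determine which group each relapse favours, and show that a minority's error can swing between nearly $0$ and nearly $1/2$ any prescribed number of times. For ReLU and error-function networks, enlarging the first-layer thresholds makes every plateau fair, without group labels.

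### 1.1 Further related works

**Group bias in high dimension.** The teacher-mixture model was introduced in [2], and its linear dynamics were solved in [1]. Group risks have also been computed for ridge regression with random projections [3] and for random features [4]. These works take the sample size proportional to $d$, which precedes the disappearance and return of bias studied here.

**Polynomial timescales.** For data on one sphere, kernel methods learn one polynomial degree per power of $d$. This is known for ridge regression [5], for gradient flow [6], and at the transitions [7]. Anisotropic data are treated in [8]. These results concern the risk on a single population. Our question depends on how many independent functions of the input norm accompany each degree at each timescale.

**Tools.** We use the neural tangent kernel and lazy training [9, 10], Hermite expansions of network kernels [11, 12], and the mean–noise decomposition of kernel SGD [13]. The separation of radial and angular modes appears in [14]. The role of thresholds in the odd harmonics of ReLU networks was observed in [15]. The nested subspaces of Section 3 are analogous to those in the flat limit of kernel matrices [16].

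## 2 Problem setup

**Data distribution.** We use the zero-shift model of [1] with $m$ groups. A group $j$ is drawn with probability $\rho_j>0$, independently of $\xi\sim\mathcal N(0,I_d)$, and
$$x=\sqrt{\Delta_j}\,\xi,\qquad y=\operatorname{sign}(z_j),\qquad\text{where } z_i=\overline w_i\cdot\xi/\sqrt d .$$
The variances $\Delta_j>0$ are distinct. The teacher overlaps are $T_{ij}=\overline w_i\cdot\overline w_j/d$, with $T_{ii}=1$. The parameters $\rho,\Delta,T$ do not depend on $d$. The learner never sees $j$.

**Model.** The student is an infinitely wide network with $L$ hidden layers. Its activation $\sigma$ is Lipschitz and is neither affine nor even. We call the additive parameter of a neuron its *threshold*, and reserve *bias* for disparity between groups.

The network receives
$$\tilde x=(x/\sqrt d,\ \gamma),\qquad q=\|\tilde x\|^2 .$$
Except in Section 5.1, we take $\gamma=1/\sqrt d$. This is the usual convention of appending a constant $1$ to $x$, so that a threshold is treated like any other weight.

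The tangent kernel [9] is $K=K^{L+1}$, where $\Sigma^1=K^1=\tilde x\cdot\tilde x'$ and
$$\Sigma^{l+1}=\mathbb E[\sigma(U)\sigma(U')],\qquad K^{l+1}=\Sigma^{l+1}+K^l\,\mathbb E[\sigma'(U)\sigma'(U')].$$
Here $U,U'$ are the values at $x,x'$ of a centred Gaussian process with covariance $\Sigma^l$. Online SGD on the squared loss is
$$f^0=0,\qquad f^{n+1}=f^n+\eta\,\big(y^n-f^n(x^n)\big)K(x^n,\cdot). \tag{1}$$
The choice $K=x\cdot x'/d$ would give the linear student of [1]. Finite width is treated in Section 5.2.

The *loss* of group $j$ is $\epsilon_j=\mathbb E[(y-f)^2\mid j]$, and its *error* is $\mathbb P(yf\le0\mid j)$. Norms of functions are $L^2$ norms under the law of $(j,x)$.

## 3 SGD analysis

We reduce (1) to linear ODEs for finitely many $m\times m$ matrices, with one system for each timescale. All proofs are in the Appendix.

### 3.1 Order parameters

Let $\mathrm{He}_p$ be the Hermite polynomials and $h_p=\mathrm{He}_p/\sqrt{p!}$. For a standard Gaussian $Z$, put
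$$g_p(q)=q^{-p/2}\,\mathbb E[\sigma(\sqrt qZ)\,\mathrm{He}_p(Z)].$$
We consider the three architectures of the following lemma.

**Lemma 3.1.** *In each case below,*
$$K(x,x')=\sum_{p\ge0}\frac{(\tilde x\cdot\tilde x')^p}{p!}\sum_{G\in\mathcal G_p}G(q)G(q'), \tag{2}$$
*where each $\mathcal G_p$ is a finite family of analytic functions on $(0,\infty)$, independent of $d$. Up to nonzero constant factors, the families are as follows.*

*(a) If $L=1$, then $\mathcal G_p=\{g_p\}$.*

*(b) If $\sigma=\mathrm{ReLU}$ and $L\ge2$, then $\mathcal G_p=\{q^{(1-p)/2}\}$.*

*(c) If $\sigma=\mathrm{erf}$, then $\mathcal G_{2i}$ is empty and*
$$\mathcal G_{2i+1}=\Big\{\prod_{l=1}^L\tau_l^{\,i_l+1/2}:\ i=i_1\ge i_2\ge\dots\ge i_L\ge0\Big\},$$
*where $\tau_l=1/(1+2q_l)$, $q_1=q$, and $q_{l+1}=\frac2\pi\arcsin\frac{2q_l}{1+2q_l}$.*

Fix a degree $\ell$. An *index* is a triple $\alpha=(a,b,G)$, with integers $a,b\ge0$ and $G\in\mathcal G_{\ell+2a+b}$. Its *level*, *profile* and *profile vector* are
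$$|\alpha|=\ell+a+b,\qquad \chi_\alpha(\Delta)=\Delta^{\ell/2+a}G(\Delta),\qquad v_\alpha=(\chi_\alpha(\Delta_j))_{j\le m}.$$
A profile gives the strength of a degree-$\ell$ feature on a group of variance $\Delta$. The level records when this feature becomes available. Degree $\ell$ costs time $d^\ell$, and each factor $\|x\|^2/d$ or use of the constant input costs another factor $d$.

The available profiles and their values on the groups span the spaces
$$\mathcal V_{\ell,k}=\operatorname{span}\{\chi_\alpha:|\alpha|\le k\},\qquad V_{\ell,k}=\operatorname{span}\{v_\alpha:|\alpha|\le k\}\subset\mathbb R^m .$$
We call the variances *generic* if $\dim V_{\ell,k}=\min(m,\dim\mathcal V_{\ell,k})$ for all odd $\ell$ and all $k$. Almost all variances are generic, because the evaluation determinant of linearly independent analytic functions is analytic and not identically zero.

The label has the Hermite expansion
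$$\operatorname{sign}=\sum_{\ell\text{ odd}}\beta_\ell h_\ell,\qquad \beta_{2i+1}^2=\frac{2}{\pi(2i+1)4^i}\binom{2i}{i}.$$
The order parameters are $m\times m$ matrices $R^\ell$. They describe the predictor $F$ whose value on group $j$ is
$$F_j=\sum_{\ell\le k,\ \ell\text{ odd}}\beta_\ell\sum_{i=1}^mR^\ell_{ji}\,h_\ell(z_i). \tag{3}$$
Thus $R^\ell_{ji}$ measures how much of teacher $i$ is applied to group $j$ in degree $\ell$.

### 3.2 High dimensional dynamics

Equip $\mathbb R^m$ with $\langle v,v'\rangle=\sum_j\rho_jv_jv_j'$, and write $v\otimes v=\langle v,\cdot\rangle v$. Let $P_{\ell,k}$ be the orthogonal projection onto $V_{\ell,k}$, let $P^\perp=I-P$, and set
$$W_{\ell,k}=\sum_{|\alpha|=k}\frac{v_\alpha\otimes v_\alpha}{2^a\,a!\,b!},\qquad H_{\ell,k}=P_{\ell,k-1}^\perp W_{\ell,k}P_{\ell,k-1}^\perp .$$
In the time variable $t=\eta n/d^k$, the order parameters obey
$$\frac{dR^\ell}{dt}=H_{\ell,k}(I-R^\ell),\qquad R^\ell(0)=P_{\ell,k-1}.$$
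The range of $H_{\ell,k}$ is the orthogonal complement of $V_{\ell,k-1}$ in $V_{\ell,k}$. Hence
$$R^\ell(t)=I-e^{-tH_{\ell,k}}P_{\ell,k-1}^\perp,\qquad R^\ell(\infty)=P_{\ell,k}. \tag{4}$$

**Theorem 3.2.** *Fix generic variances and $k\ge1$. There are $\eta_0,C>0$ with the following property. Let $\eta=\eta(d)\le\eta_0$, let $n=n(d)$ be polynomially bounded, and suppose that either*

1. *$\eta n/d^k\to t\in(0,\infty)$, or*
2. *$d^k\ll\eta n\ll d^{k+1}$, in which case put $t=\infty$.*

*Define $F$ by (3) and (4). Then there are events $\mathcal E$ of probability tending to one such that*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|f^n-F\|^2\big]\le C\eta+o(1).$$

We call the second regime, with $\eta\to0$, *plateau $k$*. On a plateau, the group losses converge in probability to those of $F$. So does the error of group $j$ whenever $F_j\neq0$, since a nonzero Gaussian polynomial has no atom at zero. Statements about plateaus refer to these limits.

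For the linear kernel, the only profile is $\sqrt\Delta$, and $H_{1,1}$ has nonzero eigenvalue $\sum_j\rho_j\Delta_j$. Formula (4) then gives the alignment timescale of [1].

### 3.3 Group capacity

A plateau is *fair* if $F_j=S(z_j)$ for a single polynomial $S$ and all $j$. The pair (label, prediction) then has the same law in every group, so losses, errors and false positive rates all agree. A plateau is *biased* if the group losses are not all equal.

Define the *group capacity* of the architecture by
$$m^*(k)=\min\{\dim\mathcal V_{\ell,k}:\ \ell\text{ odd},\ \mathcal V_{\ell,k}\ne0\}.$$

**Theorem 3.3.** *Let the teachers be linearly independent. For almost every $(\Delta,\rho)$ and every $k\ge1$, plateau $k$ is fair if $m\le m^*(k)$ and biased if $m>m^*(k)$. If $m\le m^*(2)$, every group has zero error on plateau $2$.*

## 4 Insights

Each space $\mathcal V_{\ell,k}$ grows with $k$, but the capacity can fall. A new degree may arrive with fewer profiles than the older degrees have accumulated, and the groups must then share it. Table 1 illustrates the results of this section.

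| Architecture | $k=1$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| tanh or erf, $L=1$ | 1 | 2 | 1 | 2 | 1 | 2 | 1 | 2 |
| GELU, SiLU or softplus, $L=1$ | 1 | 2 | 3 | 1 | 2 | 1 | 2 | 1 |
| ReLU, $L=1$ | 1 | 2 | 2 | 1 | 1 | 1 | 1 | 1 |
| ReLU, any $L\ge2$ | 1 | 2 | 1 | 2 | 1 | 2 | 1 | 2 |
| erf, $L=2$ | 1 | 3 | 2 | 5 | 3 | 7 | 4 | 9 |
| erf, $L=3$ | 1 | 4 | 3 | 9 | 6 | 16 | 10 | 25 |

*Table 1: The group capacity $m^*(k)$.*

### 4.1 Activation

**Theorem 4.1.** *Let $L=1$. Exactly one of the following holds.*

*I. The odd part of $\sigma$ is nonlinear. Then $m^*(k)=1$ for odd $k$, and $m^*(k)\in\{2,3\}$ for even $k$. The latter value is $2$ if $\sigma$ is odd.*

*II. The odd part is linear, and the even part is not of the form $c_0+c_1|z|$. Then $m^*=1,2,3,1,2,1,2,\dots$*

*III. The odd part is linear, and the even part is $c_0+c_1|z|$ with $c_1\ne0$. Then $m^*=1,2,2,1,1,1,\dots$*

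Take two groups with parameters as in Theorem 3.3. Every activation classifies both perfectly on plateau 2, and every activation is biased on infinitely many later plateaus. In classes I and II, fair and biased plateaus alternate forever. In class III, which contains ReLU, only plateaus 2 and 3 are fair. With four or more groups, no activation has any fair plateau.

### 4.2 Depth

**Theorem 4.2.** *(a) For ReLU networks with $L\ge2$, $m^*(k)=1$ for odd $k$ and $m^*(k)=2$ for even $k$.*

*(b) For error-function networks with $L\ge1$ and every $i\ge0$,*
$$m^*(2i+1)=\binom{i+L-1}{i},\qquad m^*(2i+2)=\binom{i+L-1}{i}+\binom{i+L}{i+1}.$$

All layers of a ReLU network respond to the input norm in the same way. In an error-function network, each layer supplies an algebraically independent function of the norm. Under the hypotheses of Theorem 3.3, this has three consequences.

- A ReLU network of any depth is biased on every plateau when $m\ge3$.
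- An error-function network is fair on all plateaus $k\ge2$ if and only if $L\ge m$. If $m=L+1$, it classifies every group perfectly on plateau 2 and relapses on plateau 3.
- With two error-function layers and $m\ge2$, the first fair plateau is the least even $k\ge m-1$. Fair and biased plateaus then alternate until the last biased one, $k=2m-3$.

### 4.3 Fairness between two groups

Label the groups $\pm$, and let $T$ be the overlap of their teachers.

**Proposition 4.3.** *Suppose that exactly one odd $\ell$ has $\dim V_{\ell,k}=1$, and let $(v_+,v_-)$ span this space. On plateau $k$,*
$$\epsilon_--\epsilon_+=\beta_\ell^2\,\frac{(\rho_+^2v_+^2-\rho_-^2v_-^2)\,(v_+^2+v_-^2-2v_+v_-T^\ell)}{(\rho_+v_+^2+\rho_-v_-^2)^2}. \tag{5}$$

For $|T|<1$, the group with larger $\rho_j|v_j|$ has the lower loss. The profiles computed in Appendix C give the following rules, valid for all distinct variances.

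| Architecture | Plateaus | Favoured group has larger |
|---|---|---|
| ReLU, $L\ge2$ | odd $k$ | $\rho\sqrt\Delta$ |
| ReLU, $L=1$ | $k=1$ | $\rho\sqrt\Delta$ |
| ReLU, $L=1$ | $k\ge4$ | $\rho$ |
| erf, $L=1$ | odd $k$ | $\rho\,\big(\Delta/(1+2\Delta)\big)^{k/2}$ |

Deep ReLU networks thus return to the rule of [1] at every relapse. A shallow ReLU network eventually favours the majority, whatever the variances. A shallow error-function network eventually favours the group of higher variance, however rare it is.

For fixed parameters, the gap (5) tends to zero as $\ell\to\infty$. Before that, the relapses can be severe.

**Theorem 4.4.** *(a) Let $\sigma=\mathrm{erf}$, $L=1$, $\Delta_->\Delta_+$ and $T\in[-1,1]$. For every $\varepsilon>0$ there is $k_0$ such that, for every $k_1>k_0$ and all sufficiently small $\rho_-$, the following hold on the plateaus $k_0\le k\le k_1$:*

- *the error of group $+$ is below $\varepsilon$;*
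- *the error of group $-$ is below $\varepsilon$ for even $k$, and within $\varepsilon$ of $1/2$ for odd $k$.*

*(b) Let $\sigma=\mathrm{ReLU}$, $L\ge2$ and $T=0$. Group $-$ has zero error on plateau $2$. Its error on plateau $3$ tends to $1/2$ as first $\rho_-\to0$ and then $\Delta_-/\Delta_+\to\infty$.*

Part (a) includes identical teachers, for which a linear student has equal errors on the two groups at all times.

## 5 Ablations

### 5.1 Larger thresholds

Under the usual convention, the constant input carries a fraction of order $1/d$ of $\|\tilde x\|^2$. Raising this fraction to order one removes the capacity limit.

**Proposition 5.1.** *Let $\sigma$ be ReLU or erf, with any depth, any number of groups and any distinct variances. Fix $\gamma>0$ independently of $d$. Suppose that $n$ is polynomially bounded, $\eta\log d\to0$, and $d^k\ll\eta n\ll d^{k+1}$. Then $\|f^n-F\|\to0$ in probability, where $F_j=\sum_{\ell\le k}\beta_\ell h_\ell(z_j)$.*

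Every plateau is then fair, and all groups already have zero error on plateau 1.

### 5.2 Finite width

Consider $f(x)=N^{-1/2}\sum_{i\le N}a_i\sigma(w_i\cdot\tilde x)$. Initialise the neurons in independent pairs, with a common $w_i\sim\mathcal N(0,I_{d+1})$ and opposite $a_i=\pm1$, so that $f^0=0$. Train both layers by online SGD on $\frac12(y-f)^2$ with step $\eta$.

**Proposition 5.2.** *Suppose that $\sigma'$ is Lipschitz on each of finitely many intervals that partition $\mathbb R$. If $n^7\le N\le d^{O(1)}$, Theorem 3.2 holds for this network.*

## 6 Conclusion

The number of groups that a wide network treats alike is an integer that can be read from its kernel, and further training can lower it. Equal treatment at one timescale therefore does not imply equal treatment at the next, even when every group is classified perfectly.

These results are asymptotic. They concern centred groups, the squared loss and the kernel regime, and the finite-width statement covers one hidden layer. Shifted clusters and feature learning remain open.

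# Appendix

## A Notation and useful averages

Write $s=\|x\|/\sqrt d$ and $u=x/\|x\|$, so that $q=s^2+\gamma^2$. The direction $u$ is uniform on the sphere and independent of $(j,s)$. Hence
$$L^2=L^2_{\rm rad}\otimes L^2(S^{d-1}),$$
where $L^2_{\rm rad}$ consists of the functions of $(j,s)$. We identify $\mathbb R^m$ isometrically with the functions of $j$ alone. Convergence in these $d$-dependent spaces means that the norm of the difference tends to zero. Constants $c,C>0$ may depend on $k$, the architecture and the mixture, but not on $d,n,\eta$.

**Average 1.** Let $(U,U')$ be centred Gaussian with variances $q,q'$ and covariance $\Sigma$. Mehler's formula and Gaussian integration by parts give
$$\mathbb E[\sigma(U)\sigma(U')]=\sum_p\frac{g_p(q)g_p(q')}{p!}\Sigma^p,\qquad \mathbb E[\sigma'(U)\sigma'(U')]=\sum_p\frac{g_{p+1}(q)g_{p+1}(q')}{p!}\Sigma^p. \tag{A.1}$$
The second series is the $\Sigma$-derivative of the first.

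**Average 2.** Put $D_i=d(d+2)\cdots(d+2i-2)=\mathbb E\|\xi\|^{2i}$. The kernel $(u\cdot u')^r$ acts on spherical harmonics of degree $\ell$ as the scalar
$$\lambda_{r,\ell}=\frac{r!}{2^a\,a!\,D_{\ell+a}}\quad\text{if } r=\ell+2a,\ a\ge0, \tag{A.2}$$
and as zero otherwise.

*Derivation.* For a homogeneous harmonic polynomial $Y$ of degree $\ell$, the mean value property gives
$$\mathbb E[e^{tu\cdot\xi}Y(\xi)]=e^{t^2/2}\,\mathbb E\,Y(\xi+tu)=e^{t^2/2}t^\ell Y(u).$$
Compare the coefficients of $t^r$ and divide by $\mathbb E\|\xi\|^{r+\ell}$.

Schur's test also gives, uniformly in $\ell$,
$$\lambda_{r,\ell}\le\mathbb E|u\cdot u'|^r\le\lambda_{2k+2,0}\le Cd^{-k-1}\qquad(r\ge2k+2). \tag{A.3}$$

**Average 3.** Let $Y_{\ell,i}$ be the degree-$\ell$ harmonic component of $\operatorname{sign}(\overline w_i\cdot u)$. It vanishes for even $\ell$, and for odd $\ell$,
$$\|Y_{\ell,i}-\beta_\ell h_\ell(z_i)\|\to0. \tag{A.4}$$

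*Derivation.* The component is the projection of the sign onto the $\ell$-th orthonormal polynomial of the variable $\overline w_i\cdot u$. We have $\overline w_i\cdot u-z_i\to0$ in every $L^p$ with $p<\infty$. Hence the coefficients of this polynomial converge to those of $h_\ell$, and the projection coefficient converges to $\beta_\ell$.

## B Proof of the main theorems

### B.1 Proof of Lemma 3.1

(a) By (A.1), the expansion holds with $\mathcal G_p=\{\sqrt{1+p}\,g_p\}$. Analyticity follows by writing $g_p$ as an integral of $\sigma$ against a derivative of the $\mathcal N(0,q)$ density.

(b) By homogeneity and (A.1), $K/\sqrt{qq'}$ is a power series in $\tilde x\cdot\tilde x'/\sqrt{qq'}$. Its coefficients dominate a positive multiple of those of the $L$-fold iterate of
$$\phi(t)=2\sum_pg_p(1)^2t^p/p!.$$
The coefficients of $\phi$ are positive for $p=1$ and for all even $p$. If a series $\omega$ has nonnegative coefficients and $\omega(0),\omega'(0)>0$, then $\omega^r$ has a positive coefficient of $t^p$ for every $r\ge p$. Thus all coefficients of $\phi\circ\omega$ are positive. Take $\omega=\phi^{\circ(L-1)}$.

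(c) For erf, $g_{2i}=0$ and $g_{2i+1}(q)$ is a nonzero multiple of $(1+2q)^{-i-1/2}$. The diagonal values $\Sigma^l(x,x)$ are the stated $q_l$ [17]. Raising (A.1) to an odd power gives
$$(\Sigma^{l+1})^{2i'+1}=\sum_{i\ge i'}c_{i,i'}\,(\tau_l\tau_l')^{i+1/2}(\Sigma^l)^{2i+1},\qquad c_{i,i'}>0.$$
Iterating this identity expresses $\Sigma^{L+1}$ in the form (2), with one positive term for each chain $i_1\ge\dots\ge i_L\ge0$. Finally,
$$K=\sum_{l=1}^{L+1}\Sigma^l\,\frac{\partial\Sigma^{L+1}}{\partial\Sigma^l},$$
so passing to $K$ multiplies each term by $1+\sum_l(2i_l+1)$. ∎

### B.2 Proof of Theorem 3.2

**Truncation.** Since $\sigma$ is Lipschitz, $K(x,x)\le C(1+q)$. Let
$$\Omega=\{\tfrac12\min_j\Delta_j\le s^2\le2\max_j\Delta_j\}.$$
Then $\mathbb P(\Omega^c)\le Ce^{-cd}$, and $K(x,x)\le\kappa$ on $\Omega$ for a constant $\kappa$. Assume $\eta\kappa\le1$. Let $\mathcal E$ be the event that all training inputs lie in $\Omega$.

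The residuals $\delta^\mu=y^\mu-f^\mu(x^\mu)$ solve $(I+\eta\mathsf L)\delta=(y^\mu)_\mu$, where $\mathsf L$ is the strictly lower triangular part of the kernel matrix. On $\mathcal E$ we have $\mathsf L+\mathsf L^\top\succeq-\kappa I$, so
$$\|(I+\eta\mathsf L)^{-1}\|\le2. \tag{B.1}$$
It follows that $|f^n(x)|\le Cn\sqrt{1+q}$, and hence that $\|\mathbf 1_{\Omega^c}f^n\|\to0$ uniformly on $\mathcal E$.

On $\mathcal E$, the function $\mathbf 1_\Omega f^n$ is the SGD iterate for the kernel $\mathbf 1_\Omega(x)\mathbf 1_\Omega(x')K(x,x')$. We use this truncated kernel from now on and denote its integral operator by $\mathcal K$. It satisfies $0\preceq\mathcal K\preceq\kappa I$.

**Lemma B.1.** *On harmonics of degree $\ell\ge0$, the operator $\mathcal K$ acts as $A_\ell\otimes I$, where*
$$A_\ell=\sum_{\alpha=(a,b,G)}\frac{\gamma^{2b}}{2^a\,a!\,b!\,D_{\ell+a}}\;\varphi_\alpha\otimes\varphi_\alpha,\qquad\varphi_\alpha=\mathbf 1_\Omega\,s^{\ell+2a}G(q). \tag{B.2}$$
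*For $\gamma^2=1/d$, the terms with $|\alpha|>k$ have total norm at most $Cd^{-k-1}$, uniformly in $\ell$.*

*Proof.* Substitute $\tilde x\cdot\tilde x'=ss'(u\cdot u')+\gamma^2$ in (2), expand, and apply (A.2). By Cauchy–Schwarz, the expanded series converges absolutely on $\Omega\times\Omega$, with sum at most $\kappa$. This proves (B.2).

The terms with given $r=\ell+2a$ and $b$ have trace $\lambda_{r,\ell}\,\mathbb E[\mathbf 1_\Omega\pi_{r,b}]$, where
$$\pi_{r,b}=\frac{s^{2r}\gamma^{2b}}{r!\,b!}\sum_{G\in\mathcal G_{r+b}}G(q)^2,\qquad\sum_{r,b}\pi_{r,b}=K(x,x)\le\kappa\ \text{ on }\Omega.$$
By (A.3), the terms with $r\ge2k+2$ contribute $O(d^{-k-1})$.

For the finitely many remaining $r$, we have $\lambda_{r,\ell}\le Cd^{-\ell-a}$. Moreover, on $\Omega$,
$$\pi_{r,b}\le\kappa\binom{r+b}{b}(\gamma^2/q)^b\le\kappa\,2^r(C/d)^b.$$
Summing over those $b$ with $\ell+a+b>k$ gives $O(d^{-k-1})$. ∎

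Only finitely many pairs $(\ell,\alpha)$ have level at most $k$. By the min–max principle, $\mathcal K$ therefore has a bounded number of *distinct* eigenvalues above $Cd^{-k-1}$.

**Lemma B.2.** *For odd $\ell\le k$, $t>0$ and $e\in\mathbb R^m$,*
$$e^{-td^kA_\ell}\,e\to e^{-tH_{\ell,k}}P_{\ell,k-1}^\perp\,e.$$

*Proof.* Write $V=V_{\ell,k-1}$, $P=P_{\ell,k-1}$, $H=H_{\ell,k}$ and $W=W_{\ell,k}$. Put
$$\mathcal R_d=(I+d^kA_\ell)^{-1},\qquad\mathcal R=(I+H)^{-1}P^\perp .$$
We first show that $\mathcal R_de\to\mathcal Re$. By bounded convergence, $\varphi_\alpha\to v_\alpha$ for each $\alpha$.

*Vectors in $V$.* If $|\alpha|<k$, then $d^kA_\ell\succeq cd\,\varphi_\alpha\otimes\varphi_\alpha$. Therefore
$$\|\mathcal R_d\varphi_\alpha\|^2\le\langle\varphi_\alpha,\mathcal R_d\varphi_\alpha\rangle\le1/(cd).$$
Thus $\mathcal R_d\to0$ on the finite-dimensional space $V$.

*Vectors orthogonal to $V$.* We may assume $V\ne\mathbb R^m$. By genericity, evaluation at the variances is then injective on $\mathcal V_{\ell,k-1}$. Define
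$$J\chi=\mathbf 1_\Omega\,(s^2/q)^{\ell/2}\chi(q),$$
which converges to $(\chi(\Delta_j))_j$. So $J$ maps a basis of $\mathcal V_{\ell,k-1}$ to vectors converging to a basis of $V$.

Given $e\perp V$, let $w=(I+H)^{-1}e$, which is also orthogonal to $V$. Let $w_d$ be the component of $w$ orthogonal to $J\mathcal V_{\ell,k-1}$. Then $w_d\to w$.

Since $s^2=q-1/d$,
$$\varphi_{(a,b,G)}=\sum_{i=0}^a\binom ai(-d)^{-i}\,J\chi_{(a-i,\,b+2i,\,G)}.$$
The $i$-th profile on the right has level $|\alpha|+i$, so its image is orthogonal to $w_d$ unless $i\ge k-|\alpha|$. Hence
$$\langle\varphi_\alpha,w_d\rangle=O(d^{|\alpha|-k})\qquad(|\alpha|<k).$$

Now expand $d^kA_\ell w_d$ using (B.2). Each term of level below $k$ is a bounded multiple of $\varphi_\alpha$. The terms of level $k$ converge to $Ww$, and the rest are $O(1/d)$. Since $w+Ww=e+PWw$, we obtain
$$(I+d^kA_\ell)w_d=e+e_d+o(1)$$
with bounded $e_d\in V$. Applying $\mathcal R_d$ and using the first case gives $\mathcal R_de\to w=\mathcal Re$.

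*From resolvents to exponentials.* Both $\mathcal R_d$ and $\mathcal R$ are positive contractions, and $\mathcal R$ maps $\mathbb R^m$ to itself. Thus $\Psi(\mathcal R_d)e\to\Psi(\mathcal R)e$ for polynomials $\Psi$, and by uniform approximation for all continuous $\Psi$ on $[0,1]$. Take $\Psi(r)=e^{-t(1/r-1)}$, with $\Psi(0)=0$. ∎

**The mean iterate.** Taking expectations in (1) gives
$$\bar f^n:=\mathbb Ef^n=y-(I-\eta\mathcal K)^ny.$$
Since $|(1-r)^n-e^{-nr}|\le1/n$ on $[0,1]$, we may replace the power by $e^{-\eta n\mathcal K}$. The degrees $\ell>k$ contribute $O(\eta nd^{-k-1})=o(1)$, by Lemma B.1. With $\mathbf 1_i$ the indicator of group $i$, we are left with
$$\bar f^n=\sum_{\ell\le k}\sum_i\big[(I-e^{-\eta nA_\ell})\mathbf 1_i\big]\otimes Y_{\ell,i}+o(1).$$
In the first regime, Lemma B.2 and (A.4) give $\bar f^n\to F$.

In the second regime, fix $t>0$. For large $d$ we have $td^k\le\eta n\le td^{k+1}$.

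- If $e\in V_{\ell,k}$, then $\|e^{-\eta nA_\ell}e\|\le\|e^{-td^kA_\ell}e\|$. Apply Lemma B.2 and let $t\to\infty$.
- If $e\perp V_{\ell,k}$, then $\|(I-e^{-\eta nA_\ell})e\|\le\|(I-e^{-td^{k+1}A_\ell})e\|$. Apply Lemma B.2 at level $k+1$ and let $t\to0$.

Both bounds tend to zero. Hence $(I-e^{-\eta nA_\ell})e\to P_{\ell,k}e$, and again $\bar f^n\to F$.

**The noise.** We have
$$f^n-\bar f^n=\eta\sum_{\mu<n}(I-\eta\mathcal K)^{n-1-\mu}\zeta^\mu,$$
where $\zeta^\mu$ is $\delta^\mu K(x^\mu,\cdot)$ minus its conditional mean given the past.

The natural map $\iota$ from the reproducing kernel Hilbert space to $L^2$ satisfies $\iota\iota^*=\mathcal K$. In that Hilbert space, $K(x,\cdot)$ has squared norm at most $\kappa$. Therefore
$$\|(I-\eta\mathcal K)^rK(x,\cdot)\|^2\le\kappa\sup_{\lambda\in\operatorname{spec}\mathcal K}\lambda(1-\eta\lambda)^{2r}.$$

Put $E_\mu=\mathbb E\|f^\mu-\bar f^\mu\|^2$. Then $\mathbb E(\delta^\mu)^2=\|y-\bar f^\mu\|^2+E_\mu\le1+E_\mu$. Orthogonality of martingale differences gives, for $\nu\le n$,
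$$E_\nu\le\eta\kappa\Lambda\Big(1+\max_{\mu<\nu}E_\mu\Big),\qquad\Lambda=\sum_{r<n}\ \sup_{\lambda\in\operatorname{spec}\mathcal K}\eta\lambda(1-\eta\lambda)^{2r}. \tag{B.3}$$

Each distinct eigenvalue above $Cd^{-k-1}$ contributes at most $1$ to $\Lambda$. The rest of the spectrum contributes at most $C\eta nd^{-k-1}$. Thus $\Lambda\le C$ for large $d$. Choose $\eta_0$ so that $\eta_0\kappa\Lambda\le1/2$. Induction in (B.3) gives $E_n\le2\eta\kappa\Lambda$, which completes the proof. ∎

### B.3 Proof of Theorem 3.3

Take generic variances such that no nonzero $\mathcal V_{\ell,k}$ consists entirely of functions vanishing at $\Delta_1$. By analyticity, this excludes only a null set. Let $\mathcal L$ be the set of odd $\ell$ with $V_{\ell,k}\ne0$.

If $m\le m^*(k)$, then $P_{\ell,k}=I$ for all $\ell\in\mathcal L$. Hence $F_j=\sum_{\ell\in\mathcal L}\beta_\ell h_\ell(z_j)$, and the plateau is fair. Since $\sigma$ is not even, $1\in\mathcal L$ (see Lemma 3.1 and Appendix C.1). So for $k=2$ we get $F_j=\beta_1z_j$, which has the sign of $y$.

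Suppose that $m>m^*(k)$. Write $\mathbf h_\ell=(h_\ell(z_i))_{i\le m}$. Different degrees are orthogonal, so
$$\epsilon_j=\sum_{\ell\notin\mathcal L}\beta_\ell^2+\sum_{\ell\in\mathcal L}\beta_\ell^2\,r_{\ell,j},\qquad r_{\ell,j}=\mathbb E\big[(P_{\ell,k}^\perp\mathbf h_\ell)_j^2\big]. \tag{B.4}$$
These losses are rational functions of $\rho$.

For $\ell\in\mathcal L$, choose $v\in V_{\ell,k}$ with $v_1=1$. Comparing the projection of $\mathbf h_\ell$ with $v\,h_\ell(z_1)$ gives $\rho_1r_{\ell,1}\le C(1-\rho_1)$, with $C$ independent of $\rho$. So $r_{\ell,1}\to0$ as $\rho_1\to1$.

Some $\ell\in\mathcal L$ has $V_{\ell,k}\ne\mathbb R^m$. Choose a Euclidean unit vector $w$ with $w^\top v=0$ for all $v\in V_{\ell,k}$. For every $\rho$,
$$\sum_jr_{\ell,j}\ge\mathbb E(w^\top\mathbf h_\ell)^2=\sum_{i,j}w_iw_jT_{ij}^\ell>0,$$
by the Schur product theorem and $T\succ0$.

Hence $\sum_j(\epsilon_j-\epsilon_1)>0$ when $\rho_1$ is close to $1$. A nonzero rational function vanishes only on a null set. Taking the union of these null sets over $k$ proves the theorem. ∎

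## C Derivation of the capacities

### C.1 Proof of Theorem 4.1

The heat equation and the Lipschitz property give, on all of $(0,\infty)$,
$$g_{p+2}=2g_p',\qquad|g_0-\sigma(0)|\le C\sqrt q,\qquad|g_p|\le C_p\,q^{(1-p)/2}\quad(p\ge1). \tag{C.1}$$
By uniqueness of the Laplace transform, $g_0$ determines the even part of $\sigma$. Likewise, $g_1=\mathbb E\sigma'(\sqrt qZ)$ determines the odd part.

**Lemma C.1.** *Let $p\ge1$, and suppose that $g_p$ and $q\,g_{p+2}$ are linearly dependent. If $p$ is odd, the odd part of $\sigma$ is linear. If $p$ is even, the even part is $c_0+c_1|z|$, with $c_1=0$ when $g_p\equiv0$.*

*Proof.* Since $qg_{p+2}=2qg_p'$, the function $g_p$ is a multiple of a power of $q$. The bound in (C.1) forces it to be a multiple of $q^{(1-p)/2}$, possibly zero.

If $p$ is odd, repeated integration shows that $g_1$ is a polynomial plus a multiple of $\log q$. It is bounded, so it is constant.

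If $p$ is even, $g_0$ is a polynomial plus a multiple of $\sqrt q$, and the multiple vanishes if $g_p\equiv0$. By (C.1), the polynomial is constant. ∎

**Class I.** For odd $\ell$,
$$\mathcal V_{\ell,\ell}=\Delta^{\ell/2}\operatorname{span}(g_\ell),\qquad\mathcal V_{\ell,\ell+1}=\Delta^{\ell/2}\operatorname{span}(g_\ell,\ \Delta g_{\ell+2},\ g_{\ell+1}).$$
By Lemma C.1, the first space has dimension $1$ and the second has dimension $2$ or $3$. If $\sigma$ is odd, then $g_{\ell+1}=0$ and the second dimension is $2$. The spaces increase with $k$, so the claim follows. For erf, $\mathcal V_{\ell,\ell}$ is spanned by $(\Delta/(1+2\Delta))^{\ell/2}$, and the next level adds $(\Delta/(1+2\Delta))^{\ell/2+1}$.

**Classes II and III.** Here $g_1$ is a nonzero constant, and $g_p=0$ for odd $p\ge3$. For even $p\ge2$, Lemma C.1 gives $g_p\not\equiv0$, because $\sigma$ is not affine. The functions $g_p$ and $qg_{p+2}$ are independent in class II. In class III, both are multiples of $q^{(1-p)/2}$.

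After division by $\sqrt\Delta$, the spaces $\mathcal V_{1,1},\mathcal V_{1,2},\mathcal V_{1,3}$ are spanned by
$$\{1\},\qquad\{1,g_2\},\qquad\{1,g_2,\Delta g_4\}.$$
Both $g_2$ and $\Delta g_4$ vanish at infinity, by (C.1). The dimensions are therefore $1,2,3$ in class II and $1,2,2$ in class III.

For odd $\ell\ge3$,
$$\mathcal V_{\ell,\ell}=0,\quad\mathcal V_{\ell,\ell+1}=\Delta^{\ell/2}\operatorname{span}(g_{\ell+1}),\quad\mathcal V_{\ell,\ell+2}=\Delta^{\ell/2}\operatorname{span}(g_{\ell+1},\Delta g_{\ell+3}).$$
The dimensions are $0,1,2$ in class II and $0,1,1$ in class III. In class III the last two spaces consist of the constants, and $\mathcal V_{\ell,\ell+3}=\operatorname{span}(1,1/\Delta)$. Taking the least nonzero dimension at each $k$ proves the theorem. ∎

### C.2 Proof of Theorem 4.2

(a) By Lemma 3.1(b), the profile of $(a,b,G)$ is a nonzero multiple of $\Delta^{(1-b)/2}$. Thus $\dim\mathcal V_{\ell,k}=k-\ell+1$ for $\ell\le k$. Minimise over odd $\ell$.

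(b) The main step is the independence of the layers.

**Lemma C.2.** *The functions $\tau_1,\dots,\tau_L$ of $q$ are algebraically independent over $\mathbb R$.*

*Proof.* It suffices to prove this for $q_1,\dots,q_L$. Inverting their recursion gives $q_l=\psi(q_{l+1})$, where
$$\psi(w)=\frac{\sin(\pi w/2)}{2\,(1-\sin(\pi w/2))}$$
is nonconstant, meromorphic and $4$-periodic. We show by induction on $r$ that $w,\psi(w),\dots,\psi^{\circ r}(w)$ satisfy no nonzero polynomial relation. The case $r=0$ is clear.

The iterates are holomorphic outside a closed, countable, $4$-periodic subset of $\mathbb C$. The complement of this set is connected, so a relation that holds on an interval holds on the whole complement. Write the relation as
$$\sum_iw^i\,Q_i\big(\psi(w),\dots,\psi^{\circ r}(w)\big)=0.$$
Replacing $w$ by any point of $w+4\mathbb Z$ leaves the values of the $Q_i$ unchanged. A polynomial with infinitely many roots is zero, so all these values vanish. Since $\psi$ is an open map, $Q_i(w',\dots,\psi^{\circ(r-1)}(w'))=0$ on an open set. The induction hypothesis gives $Q_i=0$. ∎

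The family $\mathcal G_{2i+1}$ has $M_i=\binom{i+L-1}{i}$ members. Fix $\ell=2i+1\le k$, and divide all profiles by
$$\Delta^{\ell/2}\,\tau_1^{\,i}\,(\tau_1\cdots\tau_L)^{1/2}.$$
For $b=0$ and a given $a$, this leaves $(\Delta\tau_1)^a$ times $M_{i+a}$ distinct monomials in $\tau_2,\dots,\tau_L$. Since $\Delta\tau_1=(1-\tau_1)/2$, Lemma C.2 shows that these functions, over all $a$, are linearly independent. Therefore
$$\dim\mathcal V_{2i+1,k}\ \ge\ \sum_{r=i}^{k-1-i}M_r. \tag{C.2}$$

Equality holds when $k-\ell\le1$, because there are no indices with $b=1$. The right side of (C.2) decreases as $i$ increases. So the minimum dimension is attained at the largest odd $\ell\le k$. It equals $M_i$ for $k=2i+1$, and $M_i+M_{i+1}$ for $k=2i+2$. ∎

## D Deeper analysis of two groups

**Proof of Proposition 4.3.** Every degree other than $\ell$ contributes equally to the two losses in (B.4). Put
$$X=\frac{v_-h_\ell(z_+)-v_+h_\ell(z_-)}{\rho_+v_+^2+\rho_-v_-^2}.$$
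Direct computation gives $P^\perp_{\ell,k}\mathbf h_\ell=(\rho_-v_-X,\ -\rho_+v_+X)$. Formula (5) follows from $\mathbb E[h_\ell(z_+)h_\ell(z_-)]=T^\ell$. ∎

For ReLU networks and shallow error-function networks, the profiles in Appendix C are powers of $\Delta$ and of $\Delta/(1+2\Delta)$, respectively. Both functions are positive and strictly increasing, so any two distinct variances are generic.

**Proof of Theorem 4.4.** (a) Let $S_k=\sum_{\ell\le k}\beta_\ell h_\ell$. The error of $S_k(z_j)$ on group $j$ is at most $\|S_k-\operatorname{sign}\|^2$, which tends to zero. This settles the even plateaus, where $F_j=S_k(z_j)$.

On an odd plateau only degree $k$ is shared, and
$$v_-/v_+=\theta^k,\qquad\theta^2=\frac{\Delta_-(1+2\Delta_+)}{\Delta_+(1+2\Delta_-)}>1.$$
As $\rho_-\to0$ with $k$ fixed,
$$F_+\to S_k(z_+),\qquad F_-\to S_{k-2}(z_-)+\beta_k\theta^kh_k(z_+)\quad\text{in }L^2. \tag{D.1}$$

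We use the classical asymptotic formula [18, §8.22]: for odd $k\to\infty$, locally uniformly in $z$,
$$h_k(z)=(-1)^{(k-1)/2}\Big(\frac{2}{\pi k}\Big)^{1/4}e^{z^2/4}\big(\sin(\sqrt k\,z)+o(1)\big).$$
Since $|\beta_k|\asymp k^{-3/4}$, the last term in (D.1) diverges in modulus, in probability. The term $S_{k-2}(z_-)$ stays bounded in $L^2$. So, with probability tending to one, the limit of $F_-$ has the sign of $\pm\sin(\sqrt k\,z_+)$, where the choice of $\pm$ depends only on $k$.

The function $\operatorname{sign}\circ\sin$ is bounded and periodic, with mean zero. The Riemann–Lebesgue lemma for such functions, applied after conditioning on $z_+$, gives
$$\mathbb E\big[\operatorname{sign}(z_-)\operatorname{sign}\sin(\sqrt k\,z_+)\big]\to0.$$
Hence the error of the limit of $F_-$ tends to $1/2$.

Choose $k_0$ so that, for $k\ge k_0$, these limiting predictors are nonzero and their errors are within $\varepsilon/2$ of the claimed values. The predictors have no atom at zero, so the errors converge in (D.1). Finally, take $\rho_-$ small enough for the finitely many $k\le k_1$.

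(b) Plateau 2 has $F_j=\beta_1z_j$. On plateau 3, as $\rho_-\to0$,
$$F_-\to\beta_1z_-+\beta_3\sqrt{\Delta_-/\Delta_+}\;h_3(z_+).$$
As $\Delta_-/\Delta_+\to\infty$, its sign converges almost surely to that of $\beta_3h_3(z_+)$, which is independent of $z_-$. ∎

## E Proofs for the ablations

### E.1 Proof of Proposition 5.1

The truncation argument and formula (B.2) remain valid for fixed $\gamma$. For $\ell>k$, equations (A.2) and (A.3) give $\lambda_{r,\ell}\le Cd^{-k-1}$ for every $r$. The trace computation in Lemma B.1 then gives $\|A_\ell\|\le Cd^{-k-1}$, so these degrees contribute $o(1)$ to $\bar f^n$.

Let $\ell\le k$, $p\ge\ell$ and $G\in\mathcal G_p$. Put $\varphi=\mathbf 1_\Omega s^\ell G(q)$. Formula (B.2) gives $A_\ell\succeq c_p\,d^{-\ell}\varphi\otimes\varphi$, and therefore
$$\|e^{-\eta nA_\ell}\varphi\|^2\le\langle\varphi,(I+\eta nA_\ell)^{-1}\varphi\rangle\le\frac{d^\ell}{c_p\,\eta n}\to0.$$

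The vector $\varphi$ converges to $(\Delta_j^{\ell/2}G(\Delta_j+\gamma^2))_j$. We claim that these limits span $\mathbb R^m$. For ReLU, take $G=q^{(1-p)/2}$ with $p$ even. For erf, take $p$ odd and $i_2=\dots=i_L=0$. Increasing $p$ by $2$ multiplies $G$ by $1/q$ in the first case and by $1/(1+2q)$ in the second. Thus $m$ consecutive choices form a Vandermonde matrix with distinct nodes, up to nonzero row factors.

It follows that $\bar f^n\to F$. For the noise, $\eta\lambda(1-\eta\lambda)^{2r}\le1/(2r+1)$ gives $\Lambda=O(\log n)$ in (B.3). Hence $E_n=O(\eta\log d)\to0$. ∎

### E.2 Proof of Proposition 5.2

Append a test point to the training sequence, as sample number $n$. By Gaussian tail bounds and Bernstein's inequality, the following hold simultaneously, except with probability $o(d^{-A})$ for every $A$:

- All $n+1$ inputs lie in $\Omega$.
- All initial weights have norm at most $d$, and all initial preactivations at these inputs have modulus at most $\log d$.
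- At every pair of these inputs, the initial tangent kernel is within $N^{-1/4}$ of $K$.
- At each input, at most $CN^{3/4}$ initial preactivations lie within $N^{-1/4}$ of a break point of $\sigma'$.

We work on this event and argue by induction on the step. Suppose that the vector of the network's residuals so far has Euclidean norm at most $3\sqrt{n+1}$. Their absolute values then sum to $O(n)$. So each $a_i$ and $w_i$ has moved by
$$O(n\log d/\sqrt N)=o(N^{-1/4}/\log d).$$

Along each step taken, neurons that started away from the break points change the tangent kernel by $o(N^{-1/4})$ in total. Each remaining neuron changes it by $O(1/N)$. Integrating the gradient along step $\mu$ therefore gives, for the network $f_N$ with residuals $\delta_N$,
$$f_N^{\mu+1}(x^\nu)-f_N^\mu(x^\nu)=\eta\,\delta_N^\mu\big(K(x^\mu,x^\nu)+O(N^{-1/4})\big).$$

Thus the residuals, including the next one, solve
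$$(I+\eta\mathsf L+\mathsf E)\,\delta_N=(y^\mu)_\mu,\qquad\|\mathsf E\|=O(nN^{-1/4}).$$
By (B.1),
$$\|\delta_N-\delta\|=O(n^{3/2}N^{-1/4})=O(n^{-1/4}).$$
Since $\|\delta\|\le2\sqrt{n+1}$, this closes the induction. The last coordinate shows that $f_N^n-f^n=o(1)$ at the test point.

Let $\mathcal E$ be the part of the above event that does not involve the test point. On $\mathcal E$, both predictors are bounded by $d^{O(1)}(1+\|\tilde x\|)$. By Cauchy–Schwarz, the exceptional test points contribute $o(1)$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\|f_N^n-f^n\|^2]\to0$, and the claim follows from Theorem 3.2. ∎
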